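# The Optimal Compression Loss of Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents tracks a slowly drifting regression model and may transmit $X$ bits per iteration in total. We determine how much mean-square error it must lose with respect to a centralized processor. If $\mu$ is the size of the drift and $M$ the dimension, the optimal loss for $\mu\ll X\ll1$ is of order $\mu^2M^2\mathcal C/X$. The constant $\mathcal C$ is explicit, and depends on how fast the information available around each agent grows with the number of hops. The lower bound holds for all strategies, including nonlinear and interactive ones, and for all bit allocations. A multirate strategy based on randomized differential quantization matches it. For agents of equal quality, the match is within a universal constant on every connected graph. For arbitrary noise levels, including agents without data, it is within a factor $O(\log\log N)$, where $N$ is the number of agents. The strategy refreshes the data of each agent at a frequency set by a square-root law.

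## I. Introduction

Adaptive networks learn from streaming data by exchanging messages between neighbors, and they keep learning so as to follow changes in the underlying model [1]. Since the exchange never stops, its bit rate is a central design constraint. Randomized and differential quantization are the standard means of reducing it [2]–[4].

Carpentiero, Matta, and Sayed [5] analyzed the adapt-compress-then-combine (ACTC) strategy for distributed regression. They bounded its steady-state error by the uncompressed error plus a *compression loss*, both of the order of the step-size. They then divided a total bit budget among the agents by minimizing this bound, and obtained a rule in terms of data quality and Perron centrality. Nassif *et al.* [6] later showed that error feedback makes the loss a higher-order term at a bounded bit rate. Gan, Chen, and Wang [7] bounded the tracking error of a compressed algorithm under drift.

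Each of these results concerns a particular algorithm. They leave open the question behind [5]: given the network, the quality of the data, and the budget, what is the smallest loss that *any* strategy can achieve?

Information theory answers parts of this question. Over one link, the error in tracking a Wiener process is inversely proportional to the rate [8]; see [9] for a related bound in stochastic optimization. Kostina and Hassibi [10] studied causal tracking by observers that report directly to a fusion center. For one-shot computation over general graphs, cut-set bounds and refinements appear in [11], [12]. Yang, Grover, and Kar [13] showed that distortion accumulates along a tree, with bounds that are tight as the distortion vanishes. In the streaming literature, approximating a sum of $N$ random signs in a bounded number of passes requires $\Omega(\log N)$ bits of memory [14], [15]. Tracking over a network requires more: cycles and unlimited interaction must be handled, the bound must hold at low resolution, and a strategy is free to neglect or delay the agents that are expensive to reach.

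Our contributions are as follows.

- We prove a lower bound on the compression loss for every connected graph, every profile of noise levels, and every strategy.
- We construct a strategy that attains the bound, up to the factors stated in the abstract.
- We identify the notion of centrality that governs the problem. It is a sum of reciprocals of the information contained in the balls around an agent.

Several ingredients have known antecedents. Summing small amounts of information over many distances is the idea of [14], [15]. Lemma 2 uses the covering argument behind the modified maximal function of [16]. Our count of the places where a graph does not resemble a line is inspired by Jones' theorem [17]. Randomized rounding along a tree is used in [18], and square-root scheduling rules go back at least to [19].

**Notation.** The symbols $c$ and $C$ denote positive *universal* constants, which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. In the analysis of small $\mu$ and $X$, the symbols $O(\cdot)$ and $o(\cdot)$ may depend on the network and the data distributions. Symmetric matrices are compared in the semidefinite order. We write $\ln_+=\max\{\ln,0\}$.

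## II. Background

The $N\ge2$ agents are the nodes of a connected undirected graph of diameter $D$. We write $\mathrm{dist}$ for the hop distance and $B(k,r)$ for the set of agents within distance $r$ of $k$. At time $i$, agent $k$ observes $u_{k,i}\in\mathbb R^M$ and $d_{k,i}\in\mathbb R$, where

$$d_{k,i}=u_{k,i}^\top w_i^o+v_{k,i},\qquad w_i^o=w_{i-1}^o+\mu\,\xi_i,\qquad w_0^o=0.\tag{1}$$

This is the regression model of [5] with the usual random-walk drift. Some drift is needed for the question to be meaningful, since for a fixed model both the error and the bit rate can be driven to zero.

**Assumption 1 (Data).** All the variables $\xi_i,u_{k,i},v_{k,i}$ are independent, and their laws do not depend on $i$. We have $\xi_i\sim\mathcal N(0,I_M)$ and $v_{k,i}\sim\mathcal N(0,\sigma_{v,k}^2)$ with $\sigma_{v,k}>0$. The regressors have finite fourth moments and correlation matrices $R_{u,k}$. □

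Let $F_k=R_{u,k}/\sigma_{v,k}^2$ be the Fisher information of agent $k$, and let $F=\sum_kF_k$.

**Assumption 2 (Information shares).** The matrix $F$ is positive definite. There are $\beta\ge1$ and shares $\theta_k\ge0$, adding up to one, such that

$$\beta^{-1}\theta_kF\le F_k\le\beta\,\theta_kF.\tag{2}$$

□

If the $R_{u,k}$ are multiples of a common matrix, then $\beta=1$, whatever the noise levels and the condition number. Agents with $\theta_k=0$ have no data, and are omitted from sums weighted by $\theta_k$. We write $\theta(A)=\sum_{k\in A}\theta_k$.

### A. Strategies and Compression Loss

Each iteration consists of finitely many rounds. In a round, every agent broadcasts to its neighbors a symbol from a countable alphabet, with silence counted as a symbol. The symbols of agent $k$ and its estimates $w_{k,i}$ are arbitrary functions of its data so far, the symbols it has heard, private randomness, and common randomness $\Omega$. The strategy may depend on the graph, the data distributions, and $\mu$.

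Let $T_k^{I}$ collect the symbols sent by $k$ up to time $I$. A strategy respects the budget $X$ if, with entropy in bits,

$$\limsup_{I\to\infty}\frac1I\sum_kH(T_k^{I}\mid\Omega)\le X.\tag{3}$$

As in [5], a broadcast is counted once. Condition (3) covers fixed-length and prefix-free codes, and it charges event-triggered schemes for the information in their timing.

Let $w_i^c$ be the conditional mean of $w_i^o$ given all the data up to time $i$. By orthogonality, the excess of the mean-square error of $w_{k,i}$ over that of $w_i^c$ equals $\mathbb E\|w_{k,i}-w_i^c\|^2$. The *optimal compression loss* is

$$\Delta(\mu,X)=\inf\ \max_k\ \limsup_{I\to\infty}\frac1I\sum_{i\le I}\mathbb E\|w_{k,i}-w_i^c\|^2,\tag{4}$$

where the infimum is over all strategies satisfying (3).

### B. Properties of the Local Recursions

Let each agent with $\theta_k>0$ run, from $\psi_{k,0}=0$, the preconditioned LMS recursion

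$$\psi_{k,i}=\psi_{k,i-1}+\frac{\mu}{\sigma_{v,k}^2}F_k^{-1}F^{1/2}u_{k,i}\big(d_{k,i}-u_{k,i}^\top\psi_{k,i-1}\big).\tag{5}$$

Set $y_{k,i}=F^{-1}F_k\psi_{k,i}$ and $y_i=\sum_ky_{k,i}$. The scaled gradient noise $s_{k,i}=F^{-1/2}u_{k,i}v_{k,i}/\sigma_{v,k}^2$ has covariance $\Sigma_k=F^{-1/2}F_kF^{-1/2}$, which lies between $\beta^{-1}\theta_kI_M$ and $\beta\theta_kI_M$.

**Property 1 (Reduction to a sum).** As $\mu\to0$, the centralized steady-state error is $\mu\,\mathrm{Tr}[F^{-1/2}]+O(\mu^2)$, and

$$y_{k,i}-y_{k,i-1}=\mu s_{k,i}+\mu\rho_{k,i},\qquad \sup_i\mathbb E\|\rho_{k,i}\|^2=O(\mu),\tag{6}$$

$$\limsup_{i\to\infty}\mathbb E\|y_i-w_i^c\|^2=O(\mu^2).\tag{7}$$

*Proof:* See Appendix A. ∎

### C. Properties of the Network

The fractional domination number $\gamma\ge1$ is the common value of the dual linear programs

$$\gamma=\min_{\alpha\ge0}\Big\{\sum_\ell\alpha_\ell:\sum_{\ell\in B(k,1)}\alpha_\ell\ge1\ \ \forall k\Big\}=\max_{\alpha'\ge0}\Big\{\sum_k\alpha'_k:\sum_{k\in B(\ell,1)}\alpha'_k\le1\ \ \forall\ell\Big\}.\tag{8}$$

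We fix optimizers $\alpha$ and $\alpha'$.

Fix any agent $o$ and grow a tree from it. As long as some agent is at distance at least $3$ from the tree, join a farthest agent to the tree by a shortest path. The added nodes form a *branch* $b$, of length $L_b\ge3$. The node of the old tree to which it is attached is its *foot*. The *position* $p_x\in\{1,\dots,L_b\}$ of a node $x$ of the branch is its distance from the foot, which is also its distance from the old tree. The lengths $L_b$ are nonincreasing along the construction. The final tree is the *backbone*.

The *level* of a branch is $\lfloor\log_2L_b\rfloor\ge1$. Let $n_h$ be the total length of the branches of level $h$, and let $n=\sum_hn_h$.

**Property 2 (Separation of branches).** In any ball of radius $r$, the branch nodes with $p_x>2r$ lie on a single branch, and there are at most $2r+1$ of them. Moreover,

$$n\le9\gamma,\qquad D\le3\gamma.\tag{9}$$

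*Proof:* If two such nodes lay on different branches, with $x$ on the later one, their distance would be at least $p_x>2r$. This is impossible within the ball. The count follows because a branch is a shortest path. Taking $r=1$, we see that weight $1/3$ on each node with $p_x\ge3$ is feasible for the maximum in (8), and there are at least $n/3$ such nodes. Weight $1/3$ on each node of a shortest path of length $D$ is also feasible. ∎

## III. Optimal Learning Performance under a Bit Budget

The result involves the following quantities. For $\theta_k>0$, define the *remoteness* $z_k$ of agent $k$, and then the *network constant* $\mathcal C$:

$$z_k=\gamma+\sum_{r=0}^{D}\frac1{\theta(B(k,r))},\qquad \mathcal C=\Big(\sum_k\theta_k\sqrt{z_k}\Big)^2.\tag{10}$$

We also need a correction term, which depends only on the backbone and is zero if there are no branches:

$$\mathcal W=\sum_hn_h\ln\frac n{n_h}.\tag{11}$$

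**Theorem 1 (Optimal compression loss).** Under Assumptions 1 and 2, there is $\varepsilon>0$, depending on the network and the data distributions, such that for $\mu/\varepsilon\le X\le\varepsilon$,

$$\frac c\beta\,\frac{\mu^2M^2}{X}\,\mathcal C\ \le\ \Delta(\mu,X)\ \le\ C\beta\,\frac{\mu^2M^2}{X}\,(\mathcal C+\mathcal W).\tag{12}$$

Furthermore:

1. $\mathcal W\le9\,\mathcal C\ln(1+\log_2D)$ for every graph and all shares;
2. $\mathcal W\le C\,\mathcal C$ for every graph when $\theta_k=1/N$.

*Proof:* The lower bound is proved in Appendix B, the upper bound in Appendix C, and the two claims on $\mathcal W$ in Appendix D. ∎

### A. Comments on Theorem 1

*— Dependence on the budget.* The loss is inversely proportional to $X$. Suppose $\beta=1$ and $\mathcal W\le C\mathcal C$. For small fixed $\eta$ and $\mu\to0$, the least budget that keeps every agent within a factor $1+\eta$ of the centralized error is

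$$X\asymp\frac\mu\eta\cdot\frac{M^2\,\mathcal C}{\mathrm{Tr}[F^{-1/2}]}.\tag{13}$$

Since $\Delta$ is nonincreasing in $X$, any fixed positive budget gives a loss $O(\mu^2)$.

*— Dependence on the network.* The term $\gamma$ in $z_k$ is the cost of delivering the estimate to all agents. The term with $r=0$ is the cost of getting the data out of agent $k$. The other terms are the cost of merging: at distance $r$, the data of $k$ can share a message with those of $B(k,r)$, and $k$ pays the fraction $\theta_k/\theta(B(k,r))$ of it. The main point of the lower bound is that the costs at different distances add up, even though the same transmissions serve all of them.

*— Scope.* We have not optimized the universal constants. Statement 2 also covers agents whose qualities differ by a bounded factor, which is absorbed into $\beta$. For arbitrary shares, $\mathcal W$ matters only if the backbone spreads its length over many levels. We do not know the exact order in that case.

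## IV. Optimized Resource Allocation and Illustrative Examples

### A. A Multirate Strategy

Let $\Gamma=\gamma+\mathcal W$, $\bar z_k=z_k+\mathcal W$, and $\mathcal S=\sum_k\theta_k\sqrt{\bar z_k}$. Then $\Gamma\le\mathcal S^2\le2(\mathcal C+\mathcal W)$. Divide time into epochs of $P$ iterations, and divide the agents with data into classes

$$A_j=\{k:4^j\Gamma\le\bar z_k<4^{j+1}\Gamma\},\qquad j\ge0.$$

Class $j$ is refreshed at the multiples of $2^jP$. Thus *the refresh period of agent $k$ is proportional to $\sqrt{\bar z_k}$*, within a factor of two.

Each branch $b$ is given an *outlet*. This is a node nearest to position $1$ of $b$ among $o$ and the nodes of branches of higher level. Just before the first branch of level $h$ was created, all agents were at distance less than $2^{h+1}$ from the tree. Hence the route that runs down $b$ to position $1$, and then to the outlet, has length less than $3L_b$.

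Each class has its own *links*, which are paths in the graph. A member off the backbone is linked to a nearest backbone node. The branches are then processed by increasing level. A branch node is *active* if it belongs to the class or receives a link. Each active node is linked to the next active node down its branch, and the last one is linked to the outlet along the route above. The links form a tree directed toward $o$. We write $l_e$ for the length of link $e$, and use the quantization steps

$$\delta_e^2=\frac{\beta\mu^2P\,l_e}{2^j\Gamma}\quad\text{for a link of class }j,\qquad \delta_0^2=\frac{\beta\mu^2P\,\mathcal S}{\sqrt\Gamma}.\tag{14}$$

The strategy has three steps. All values start at zero, and integers are sent with a universal prefix code [20].

- *Adaptation.* Every agent with data runs (5) at every iteration.
- *Compression.* At a refresh time $i$ of a class, the first node $k$ of each link $e$ adds the values on its incoming links, together with $y_{k,i}$ if $k$ is in the class. It rounds each coordinate randomly and without bias to an adjacent multiple of $\delta_e$. It sends the integer difference from the previous value, and intermediate nodes copy this message.
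- *Combination.* For each time $\tau P$, agent $o$ adds the latest totals of all classes, including its own term, and rounds to the nearest vector $\delta_0\kappa_\tau$ with $\kappa_\tau\in\mathbb Z^M$. The difference $\kappa_\tau-\kappa_{\tau-1}$ is relayed over the backbone. For each $a\ge0$ such that $2^a$ divides $\tau$, every agent $\ell$ is selected independently, using $\Omega$, with probability $\min\{1,2(a+1)\alpha_\ell\}$. A selected agent obtains $\kappa_\tau-\kappa_{\tau-2^a}$ from the backbone and broadcasts it.

To form its estimate, an agent splits $(0,\tau]$ into the dyadic intervals given by the binary expansion of $\tau$. It adds those of the corresponding differences that it has received, and multiplies by $\delta_0$.

### B. Examples

In each example $\mathcal W\le C\mathcal C$, so Theorem 1 gives the exact order of the loss when $\beta=1$.

**Example 1 (Complete graph).** Here $\gamma=1$, $\mathcal W=0$, and $\mathcal C\asymp(\sum_k\sqrt{\theta_k})^2$. Agent $k$ reports at a frequency proportional to $\sqrt{\theta_k}$, so cleaner data are sent more often. By comparison, the rule of [5], at fixed Perron weights and step-sizes, gives a logarithmic bonus to noisier agents. □

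**Example 2 (Square grid).** Each set of diameter at most $r$ contributes at most $1$ to $\sum_k\theta_k/\theta(B(k,r))$, and $CN/(r+1)^2$ such sets cover the grid. Hence $N/5\le\gamma\le\mathcal C\le\sum_k\theta_kz_k\le CN$. The tips of the branches of level $h$ are $2^h$-separated, so $n_h\le CN2^{-h}$ and $\mathcal W\le CN$ by (27) below. Thus $\mathcal C\asymp N$ for all shares. With equal shares, the grid is as good as the complete graph, although its spectral gap vanishes. □

**Example 3 (Ring).** Take equal shares, and connect each agent to $a\le\sqrt N$ neighbors on each side. Then $\mathcal C\asymp N(1+a^{-1}\ln N)$. The plain ring loses a factor $\ln N$ that no coding scheme can recover, and the factor disappears at degrees of order $\ln N$. Under the averaging rule, all these networks have the same Perron eigenvector. □

**Example 4 (Line with $K$ informed agents).** With $o$ at one end we have $\mathcal W=0$. Let $K$ agents have share $1/K$. If they are adjacent, $\mathcal C\asymp N+K\ln K$. If they are evenly spaced, $\mathcal C\asymp N\ln(1+K)$. □

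**Example 5 (Clique with a tail).** Take equal shares, and let $\lfloor N/\sqrt{\ln N}\rfloor$ agents form a path attached to a clique made of the others. For large $N$, $\mathcal C\asymp N$, whereas the mean remoteness $\sum_k\theta_kz_k$ is of order $N\sqrt{\ln N}$. The square root in (10) therefore changes the order of the answer. It reflects the gain from refreshing the tail more slowly. □

## V. Conclusion

We have characterized the least error that a bit budget imposes on an adaptive regression network. The answer is governed by the growth of information around each agent, and it is attained by local LMS recursions combined at several rates. Open questions include the exact order when $\mathcal W$ dominates $\mathcal C$, directed graphs, agents that observe different subspaces, and learning the allocation online as is done for ACTC in [5].

## Appendix A: Proof of Property 1

Let $\Theta_k=F^{-1}F_k$, so that $\sum_k\Theta_k=I_M$. Put $\tilde y_{k,i}=y_{k,i}-\Theta_kw_i^o$ and $\tilde y^-_{k,i}=\tilde y_{k,i-1}-\mu\Theta_k\xi_i$. Recursion (5) gives the identity in (6), with

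$$\rho_{k,i}=-\sigma_{v,k}^{-2}F^{-1/2}u_{k,i}u_{k,i}^\top\Theta_k^{-1}\tilde y_{k,i}^-.$$

Given the past and $\xi_i$, the mean of $\rho_{k,i}$ is $-F^{1/2}\tilde y^-_{k,i}$. Let $\hat\rho_{k,i}$ be the deviation from this mean, and let $G=I_M-\mu F^{1/2}$. Then

$$\tilde y_{k,i}=G\tilde y_{k,i}^-+\mu s_{k,i}+\mu\hat\rho_{k,i}.$$

The three kinds of terms are mutually uncorrelated, also across agents, and $\mathbb E\|\rho_{k,i}\|^2=O(1)\,\mathbb E\|\tilde y^-_{k,i}\|^2$. For some $\nu>0$ and small $\mu$, it follows that

$$\mathbb E\|\tilde y_{k,i}\|^2\le(1-\nu\mu)\,\mathbb E\|\tilde y_{k,i-1}\|^2+O(\mu^2).$$

Hence $\sup_i\mathbb E\|\tilde y_{k,i}\|^2=O(\mu)$, which proves (6).

Summing over $k$, the correlation matrix $K_i$ of $y_i-w_i^o$ satisfies $K_i\le GK_{i-1}G+(2\mu^2+O(\mu^3))I_M$. Therefore

$$\limsup_i\mathrm{Tr}[K_i]\le(2\mu^2+O(\mu^3))\,\mathrm{Tr}[(I_M-G^2)^{-1}]=\mu\,\mathrm{Tr}[F^{-1/2}]+O(\mu^2).$$

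In the other direction, the posterior of $(w_1^o,\dots,w_i^o)$ is Gaussian, with a precision matrix that is affine in the matrices $\sum_ku_{k,j}u_{k,j}^\top/\sigma_{v,k}^2$, $j\le i$. Matrix inversion is convex, so replacing these matrices by their mean $F$ can only lower the expected posterior covariance. The replacement yields the Riccati recursion $\bar K_i=((\bar K_{i-1}+\mu^2I_M)^{-1}+F)^{-1}$ with $\bar K_0=0$. Along an eigenvector of $F$ with eigenvalue $f$, this converges to

$$\sqrt{\mu^2/f+\mu^4/4}-\mu^2/2\ \ge\ \mu f^{-1/2}-\mu^2/2.$$

The two bounds give the centralized error, and orthogonality gives (7). ∎

## Appendix B: Proof of the Lower Bound

The proof has three parts. Sections 1–3 bound the information that leaves balls of all radii in a one-shot problem. Section 4 combines these bounds. Section 5 applies the result to the temporal frequencies of the gradient noise. Entropies in this appendix are in nats, which only weakens (3).

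### 1. A One-Shot Problem

The agents hold independent inputs $Y_k$, and $g_k\sim\mathcal N(0,I_Q)$ is a function of $Y_k$. They run a deterministic protocol with finitely many rounds, in which agent $k$ sends the symbols $T_k$. Agent $\ell$ then outputs an estimate $\hat S_\ell$ of $S=\sum_k\sqrt{\theta_k}\,g_k$. Let $e_{\ell,m}$ be its mean-square error in coordinate $m$, and let $\mathcal H=\sum_kH(T_k)$.

**Lemma 1 (Rate–error inequality).** There is a probability vector $\lambda$, depending only on the graph and the shares, with the following property. For every protocol and all $t_1,\dots,t_Q\ge\gamma$,

$$\sum_m\sum_k\theta_k\min\{z_k,t_m\}\le C(\mathcal H+\mathcal E),\qquad \mathcal E=\sum_mt_m\sum_\ell\lambda_\ell e_{\ell,m}.\tag{15}$$

We may assume that $\mathcal H$ and $\mathcal E$ are finite. For a set $U$ of agents, let $\Pi_U$ collect the symbols of all agents incident to an edge between $U$ and $U^c$. Let $\mathcal F_U=\sigma(Y_{U^c},\Pi_U)$ and $S_U=\sum_{k\in U}\sqrt{\theta_k}\,g_k$. We use three facts.

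**(F1)** $\mathcal F_U$ determines all symbols sent or heard outside $U$, by induction on the rounds. In particular, it determines $\hat S_\ell$ for $\ell\notin U$, and it determines $\Pi_{U'}$ if $U'\cap U=\emptyset$. Also, $\mathcal F_{U'}\subseteq\mathcal F_U$ if $U\subseteq U'$.

**(F2)** $Y_U$ and $Y_{U^c}$ are independent given $\Pi_U$. This is the rectangle property [21]. To check whether $\Pi_U$ takes a given value, each side can simulate its own agents against the symbols that this value prescribes for the other side. The event is therefore the intersection of an event in $Y_U$ and an event in $Y_{U^c}$.

**(F3)** If $g$ is standard Gaussian, then $\mathbb E\|\mathbb E[g\mid\mathcal F]\|^2\le2I(g;\mathcal F)$. Indeed, a law with mean $a$ has divergence at least $\|a\|^2/2$ from the standard Gaussian.

### 2. Information Must Leave Every Ball

Fix a coordinate $m$. Call an agent $k$ with $\theta_k>0$ *good* if, for every integer $r\ge0$ with $o\notin B(k,r)$,

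$$\mathbb E\big(\mathbb E[g_{k,m}\mid\mathcal F_{B(k,r)}]\big)^2\ge\frac{\theta_k}{16\,\theta(B(k,2r))}.\tag{16}$$

Otherwise call it *bad*.

**Lemma 2 (Most agents are good).** The bad agents have total share at most $5e_{o,m}$.

*Proof:* Drop the index $m$, and write $\hat S=\hat S_o$, $e=e_{o,m}$, and $a_k=\mathbb E[\hat Sg_k]$. Bessel's inequality gives $\sum_k(a_k-\sqrt{\theta_k})^2\le e$. Hence the agents with $a_k<\sqrt{\theta_k}/2$ have total share at most $4e$.

For each other bad agent $k$, choose a radius $r_k$ violating (16). Put $U_k=B(k,r_k)$ and $Z_k=\mathbb E[g_k\mid\mathcal F_{U_k}]$. Select disjoint balls among the $U_k$ greedily, by decreasing radius. The doubles $B(k,2r_k)$ of the selected balls contain all these bad agents.

By (F2), $Z_k$ is a function of $\Pi_{U_k}$. For distinct selected $k$ and $k'$, fact (F1) then gives

$$\mathbb E[Z_kZ_{k'}]=\mathbb E[g_kZ_{k'}]=\mathbb E[g_kg_{k'}]=0.$$

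Both $\hat S$ and $S-S_{U_k}$ are $\mathcal F_{U_k}$-measurable, so

$$\mathbb E[(\hat S-S)Z_k]=a_k-\mathbb E[S_{U_k}Z_k]\ge\frac{\sqrt{\theta_k}}2-\sqrt{\theta(U_k)\,\mathbb EZ_k^2}\ge\frac{\sqrt{\theta_k}}4.$$

In particular $Z_k\ne0$. Bessel's inequality for the selected $Z_k$ yields

$$e\ge\sum_{k\text{ selected}}\frac{\theta_k}{16\,\mathbb EZ_k^2}\ge\sum_{k\text{ selected}}\theta(B(k,2r_k)).$$

Thus the other bad agents have total share at most $e$. ∎

### 3. The Costs of Different Scales Add Up

A *scale* is a number $r\in\{3,9,27,\dots\}$. Let $\phi(k)=\mathrm{dist}(k,o)$, and for $a\in\mathbb Z$ write $\Pi_a=\Pi_{\{\phi\ge a\}}$. Only agents with $\phi\in\{a-1,a\}$ contribute to $\Pi_a$, so $\sum_aH(\Pi_a)\le2\mathcal H$.

**Lemma 3 (Sum over scales).** With $U_{a,r}=\{a+r\le\phi<a+2r\}$,

$$\sum_{\text{scales }r}\ \sum_a\ \sum_{k\in U_{a,r}}I(Y_k;\Pi_a,\Pi_{a+3r})\le4\mathcal H.\tag{17}$$

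*Proof:* Since the inputs are independent, the innermost sum is at most

$$I(Y_{U_{a,r}};\Pi_a,\Pi_{a+3r})=I(Y_{U_{a,r}};\Pi_{a+3r})+I(Y_{U_{a,r}};\Pi_a\mid\Pi_{a+3r}).$$

For fixed $a'=a+3r$, the sets $\{a'-2r\le\phi<a'-r\}$ are disjoint over the scales. By independence again, the corresponding first terms add up to at most $H(\Pi_{a'})$.

For the second term, the pair $(Y_{\{\phi\ge a+r\}},\Pi_{a+r})$ determines $(Y_{U_{a,r}},\Pi_{a+3r})$. Also, $\Pi_a$ is a function of $(Y_{\{\phi<a+r\}},\Pi_{a+r})$. By (F2),

$$H(\Pi_a\mid Y_{U_{a,r}},\Pi_{a+3r})\ge H(\Pi_a\mid Y_{\{\phi\ge a+r\}},\Pi_{a+r})=H(\Pi_a\mid\Pi_{a+r}).$$

The second term is thus at most $H(\Pi_a\mid\Pi_{a+3r})-H(\Pi_a\mid\Pi_{a+r})$. For fixed $a$, this telescopes over the scales to at most $H(\Pi_a)$. ∎

Lemma 2 concerns balls and Lemma 3 concerns slabs. To connect them, let $E_r$ consist of $o$ and the feet of the branches longer than $r$. Call the pair $(k,r)$ *regular* if $r$ is a scale and $\mathrm{dist}(k,E_r)>100r$.

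**Lemma 4 (Slabs are locally small).** If $(k,r)$ is regular and $k\in U_{a,r}$, then the connected component $U$ of $k$ in the slab $\{a\le\phi<a+3r\}$ is contained in $B(k,23r)$.

*Proof:* Every agent is within distance $r$ of the tree formed by $o$ and the branches longer than $r$. By regularity, the nodes of this tree in $B(k,31r)$ have position greater than $69r$. By Property 2 they lie on one branch. For $x\in B(k,30r)$, let $f(x)$ be the position of a nearest node of this tree. Then

$$\big|\,\mathrm{dist}(x,x')-|f(x)-f(x')|\,\big|\le2r\qquad\text{for }x,x'\in B(k,30r).$$

If the claim fails, there is a path in $U\cap B(k,23r)$ from $k$ to a node $k'$ at distance $23r$. Let $\mathcal I$ be the interval between $f(k)$ and $f(k')$, which has length at least $21r$. Along the path, $f$ changes by at most $3r$ per step. Hence every point of $\mathcal I$ is within $1.5r$ of a value of $f$ on the path.

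Choose $x$ on the path with $f(x)$ within $1.5r$ of the midpoint of $\mathcal I$. Move $7r$ steps from $x$ along a shortest path to $o$, reaching $x'\in B(k,30r)$. Since $|f(x')-f(x)|\le9r$, we have $f(x')\in\mathcal I$. Some node $x''$ of the path therefore satisfies $\mathrm{dist}(x',x'')\le3.5r$. This gives $\phi(x'')\le\phi(x)-3.5r$, which is impossible within the slab. ∎

In the setting of Lemma 4, every edge that leaves $U$ also leaves the slab, so $\Pi_U$ is part of $(\Pi_a,\Pi_{a+3r})$. By (F1) and (F2),

$$I(g_k;\mathcal F_{B(k,100r)})\le I(g_k;\mathcal F_U)=I(g_k;\Pi_U)\le I(Y_k;\Pi_a,\Pi_{a+3r}).$$

Each pair $(k,r)$ occurs in (17) for $r$ values of $a$. Moreover, $I(g_k;\mathcal F_{\{k\}})\le H(T_k)$, because $T_k$ and the other agents' inputs generate $\mathcal F_{\{k\}}$. We conclude that

$$\sum_{k\ne o}I(g_k;\mathcal F_{\{k\}})+\sum_{(k,r)\text{ regular}}r\,I(g_k;\mathcal F_{B(k,100r)})\le5\mathcal H.\tag{18}$$

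### 4. Proof of Lemma 1

We associate a set $U$ and a receiver $k^*\notin U$ with each agent $k$. If $\theta_k\le1/2$, take $U=\{k\}^c$ and $k^*=k$. Otherwise take $U=\{k\}$ and any $k^*\ne k$. Define $\lambda$ by placing mass $1/2$ on $o$ and, for each $k$, mass $\alpha_k'/(2\gamma)$ on $k^*$.

In both cases $\theta(U)\ge1/2$, and $I(Y_U;\mathcal F_U)\le H(\Pi_U)\le\sum_{\ell\in B(k,1)}H(T_\ell)$. The vector $\hat S_{k^*}-S_{U^c}$ is an $\mathcal F_U$-measurable estimate of $S_U$. Applying (F3) to $S_U/\sqrt{\theta(U)}$ gives

$$Q\le2\sum_me_{k^*,m}+2\sum_{\ell\in B(k,1)}H(T_\ell).$$

Multiply by $\alpha'_k$, sum over $k$, and use $t_m\ge\gamma$:

$$\gamma Q\le4\mathcal E+2\mathcal H.\tag{19}$$

Next, define

$$\zeta_k=\frac{\mathbf 1\{k\ne o\}}{\theta_k}+\sum_{r:\,(k,r)\text{ regular}}\frac r{\theta(B(k,200r))}.$$

By (F3), (16), and (18), we have $\sum_m\sum_{k\text{ good}}\theta_k\zeta_k\le160\mathcal H$. By Lemma 2, $\sum_m\sum_{k\text{ bad}}\theta_kt_m\le10\mathcal E$. Hence

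$$\sum_m\sum_k\theta_k\min\{\zeta_k,t_m\}\le160\mathcal H+10\mathcal E.\tag{20}$$

It remains to compare $z_k$ with $\zeta_k$. Group the radii in (10) into $[0,600)$ and the intervals $[200r,600r)$, where $r\le D$ is a scale. This gives $z_k\le600\zeta_k+\epsilon_k$, with

$$\epsilon_k=\gamma+\frac{600\cdot\mathbf 1\{k=o\}}{\theta_k}+\sum_{\substack{\text{scales }r\le D\\(k,r)\text{ not regular}}}\frac{400r}{\theta(B(k,200r))}.$$

If $k\in B(x,100r)$, then $B(k,200r)\supseteq B(x,100r)$. So the terms $\theta_k/\theta(B(k,200r))$ with $k\in B(x,100r)$ add up to at most $1$. By (9), $\sum_{r\le D}r|E_r|\le\frac32(D+n)\le18\gamma$, where the sum is over scales. Therefore

$$\sum_k\theta_k\epsilon_k\le\gamma+600+400\sum_{r\le D}r|E_r|\le C\gamma.$$

The left side of (15) is thus at most $600$ times that of (20), plus $C\gamma Q$. Now apply (19). ∎

### 5. From the One-Shot Problem to Tracking

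Fix an integer $J\ge\max_k\sqrt{z_k/\gamma}$, where the maximum is over agents with data. Suppose that agent $k$ holds independent vectors $g_{k,1},\dots,g_{k,J}\sim\mathcal N(0,I_M)$, and that the agents estimate all the partial sums $\sum_{\tau'\le\tau}\sum_k\sqrt{\theta_k}\,g_{k,\tau'}$. Let $\bar e$ be the mean-square error, averaged uniformly over $\tau\le J$ and with weights $\lambda$ over the agents.

The $J\times J$ partial-sum matrix has singular values

$$\sigma_m=\Big(2\sin\frac{(2m-1)\pi}{4J+2}\Big)^{-1}\ge\frac J{\pi m},\qquad m=1,\dots,J.$$

Rotate the inputs and the estimates to the singular bases, and divide component $m$ of the estimates by $\sigma_m$. This is the one-shot problem with $Q=MJ$. Take $t_m=\pi^2\gamma\sigma_m^2\ge\gamma$, each repeated $M$ times, so that $\mathcal E=\pi^2\gamma J\bar e$. We have

$$\sum_{m\le J}\min\{z_k,\gamma J^2/m^2\}\ge z_k\big\lfloor J\sqrt{\gamma/z_k}\big\rfloor\ge\tfrac12J\sqrt{\gamma z_k}.$$

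Lemma 1 therefore gives, for a universal $c_0>0$,

$$\mathcal H/J+\pi^2\gamma\,\bar e\ge c_0M\sqrt{\gamma\,\mathcal C}.\tag{21}$$

Now take any strategy satisfying (3), and put $P=\lfloor c_0M\sqrt{\gamma\mathcal C}/(2X)\rfloor$. As $\varepsilon\to0$, we have $P\to\infty$ and $\mu P\to0$. Consider the window of $J$ blocks of $P$ iterations that follows a time $i_0$.

Given the regressors, the sum of the $s_{k,i}$ over block $\tau$ is Gaussian, with a covariance $P\hat\Sigma_{k,\tau}$. Using auxiliary randomness if necessary, write this sum as $\sqrt P\,\hat\Sigma_{k,\tau}^{1/2}g'_{k,\tau}$, with $g'_{k,\tau}$ standard Gaussian and independent of the regressors. The law of large numbers gives

$$\mathbb E\|\hat\Sigma_{k,\tau}^{1/2}-\Sigma_k^{1/2}\|^2\le\mathbb E\|\hat\Sigma_{k,\tau}-\Sigma_k\|=o(1).$$

Since $\Sigma_k\ge\beta^{-1}\theta_kI_M$, further auxiliary randomness lets us write $\Sigma_k^{1/2}g'_{k,\tau}=\sqrt{\theta_k/\beta}\,g_{k,\tau}+g''_{k,\tau}$, where $g_{k,\tau}$ is standard Gaussian and independent of $g''_{k,\tau}$. By (6),

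$$y_{i_0+\tau P}=y_{i_0}+\mu\sqrt P\sum_{\tau'\le\tau}\sum_kg''_{k,\tau'}+\mu\sqrt{\frac P\beta}\sum_{\tau'\le\tau}\sum_k\sqrt{\theta_k}\,g_{k,\tau'}+\text{remainder}.\tag{22}$$

The remainder has second moment $\mu^2P\,(o(1)+O(\mu P))=o(\mu^2P)$, uniformly in $i_0$.

Let $\mathcal G$ be generated by the whole path $w^o$, all regressors, the data up to $i_0$, all the randomness of the strategy, and the vectors $g''_{k,\tau}$. Let $Y_k$ consist of the noises $v_{k,i}$ in the window and the auxiliary randomness of agent $k$. Given $\mathcal G$, the $Y_k$ are independent, the $g_{k,\tau}$ are independent standard Gaussian vectors, and the strategy is a deterministic protocol. The first two terms on the right of (22) are known. Subtracting them from $w_{\ell,i_0+\tau P}$ and dividing by $\mu\sqrt{P/\beta}$ gives estimates to which (21) applies.

Average (21) over $\mathcal G$ and over $i_0=0,\dots,I-1$. These windows split into $JP$ families of disjoint windows, and $\mathcal G$ determines $\Omega$ and all symbols sent before its window. By the chain rule and (3), the average of $\mathcal H/J$ has limit superior at most $PX\le\frac12c_0M\sqrt{\gamma\mathcal C}$ as $I\to\infty$. The average of $\bar e$ therefore has limit inferior at least $cM\sqrt{\mathcal C/\gamma}$.

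By (7), (22), and the triangle inequality in mean square, the loss of some agent is at least

$$\frac{\mu^2P}{\beta}\Big(cM\sqrt{\mathcal C/\gamma}-o(1)\Big)\ge\frac c\beta\,\frac{\mu^2M^2\,\mathcal C}X$$

for sufficiently small $\varepsilon$. The $o(1)$ term does not depend on the strategy. ∎

## Appendix C: Proof of the Upper Bound

We analyze the strategy of Section IV-A. There are finitely many nonempty classes. By (6), if $\mu P$ is small, then for any set $A$ of agents with data and any time intervals $I_k$ no longer than twice the longest refresh period,

$$\mathbb E\Big\|\sum_{k\in A}\sum_{i\in I_k}(y_{k,i}-y_{k,i-1})\Big\|^2\le2\beta\mu^2M\sum_{k\in A}\theta_k|I_k|.\tag{23}$$

The value on a link is the exact sum over the members feeding it, plus the rounding errors made during the current refresh on that link and upstream. Given the data, these errors are martingale differences, with variance at most $\delta_e^2/4$ per coordinate on link $e$. We also use that an integer vector with second moment at most $MV$ can be sent with $CM\ln(2+V)$ expected bits, by [20] and Jensen's inequality.

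### 1. The Cost of One Refresh

**Lemma 5 (Cost of a class).** Let $A=A_j$ be nonempty and $t=4^{j+1}\Gamma$. The expected number of bits sent in one refresh of $A$ is at most

$$CM\Big[(j+1)\Gamma+\sum_k\theta_k\min\{\bar z_k,t\}\Big].\tag{24}$$

*Proof:* Every $k\in A$ has $z_k\le t$, and hence

$$\theta(B(k,r))\ge(r+1)/t\qquad\text{for }0\le r\le D.\tag{25}$$

In particular $t\theta_k\ge1$. Also, (9) gives $n\le9t/4$ and

$$\mathcal W+2n+n\ln(7t/n)\le C(j+1)\Gamma.\tag{26}$$

*Step 1: message sizes.* Let $A_e$ be the set of members feeding link $e$, and let $l_e^+$ be the total length of $e$ and the links upstream of it. By (14) and (23), the integer vector sent on $e$ has second moment at most $CM(t\theta(A_e)+l_e^+)/l_e$. It is transmitted $l_e$ times.

The links that start off the backbone have length at most $2$. Together they cost at most $CMt\,\theta(A)$, which is within (24) because $t\le4\bar z_k$ on $A$. If $n=0$, we are done.

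For a branch $b$, let $\omega_b$ be $t$ times the share of the members feeding it, plus the total length of $b$ and of the branches that lead to it through outlets. Levels increase strictly along outlets, so the $\omega_b$ of any one level add up to at most $t+n\le4t$. A link $e$ starting on $b$ satisfies $t\theta(A_e)+l_e^+\le3\omega_b$, and thus costs at most

$$CM\,l_e\Big[1+\ln\frac{\omega_b}{L_b}+\ln_+\frac{L_b}{l_e}\Big].$$

The links starting on $b$ have total length at most $3L_b$. By Jensen's inequality,

$$\sum_bL_b\ln\frac{\omega_b}{L_b}\le\sum_hn_h\ln\frac{4t}{n_h}=\mathcal W+n\ln\frac{4t}n.$$

In view of (26), it remains to bound $\sum_el_e\ln_+(L_b/l_e)$.

*Step 2: from links to distances.* Write $d_x=\mathrm{dist}(x,A)$. An active node $u$ either has $d_u\le2$ or receives the last link of some branch $b'$. In the second case, following links backward through decreasing levels gives $d_u\le12L_{b'}+2\le13L_{b'}$. Each branch has one outlet, so $\sum_{u\text{ active}}d_u\le15n$.

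The last link of a branch contributes $l_e\ln_+(L_b/l_e)\le L_b$. To any other link $e$, starting at $u$, assign its first $l_e$ nodes. Each such node $x$ satisfies $1+d_x\le l_e+d_u$, so

$$\ln_+\frac{L_b}{l_e}\le\ln\frac{L_b}{p_x}+\ln_+\frac{p_x}{1+d_x}+\frac{d_u}{l_e}.$$

No node is assigned twice, and $\sum_{p\le L}\ln(L/p)\le L$. Hence

$$\sum_el_e\ln_+\frac{L_b}{l_e}\le17n+\sum_x\ln_+\frac{p_x}{1+d_x},$$

where the last sum is over all branch nodes.

*Step 3: from distances to ball growth.* Let $h_x=\lfloor\log_2p_x\rfloor$. Let $r_x$ be the smallest power of $4$ that is at least $2(1+d_x)$, and let $R_x$ be the largest integer power of $4$ that is at most $2^{h_x-2}$. With $m_x=\log_4(R_x/r_x)$, we have

$$\ln\frac{p_x}{1+d_x}\le m_x\ln4+\ln128.$$

It suffices to bound the sum of the $m_x$ over the nodes with $m_x\ge1$.

For such a node put $V_x(r)=\theta(B(x,r))$. The ball $B(x,r_x)$ contains a ball of radius $r_x/2$ around a member of $A$, so (25) gives $V_x(r_x)\ge r_x/(2t)$. Apply the inequality $1\le a-\ln a$ to $a=4V_x(r)/V_x(4r)$, and sum over the $m_x$ powers of $4$ in $[r_x,R_x)$. The logarithms telescope:

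$$m_x\le4\sum_r\frac{V_x(r)}{V_x(4r)}+\ln\frac{2t\,V_x(R_x)}{R_x}.$$

Consider the logarithmic terms first. Let $\bar n_h$ be the number of branch nodes with $h_x=h$. They share the same $R_x$ and satisfy $p_x>2R_x$. By Property 2, the values $V_x(R_x)/R_x$ of those with $m_x\ge1$ add up to at most $3$. The function $a\ln(7t/a)$ is increasing on $(0,9t/4]$. By Jensen's inequality, the logarithmic terms therefore total at most

$$\sum_h\bar n_h\ln\frac{7t}{\bar n_h}=nH(h_x)+n\ln\frac{7t}n,$$

where $x$ is a uniformly random branch node. The level of the branch of $x$ has entropy $\mathcal W/n$. It exceeds $h_x$ by a nonnegative integer, which is at least $a$ with probability at most $2^{1-a}$. This integer has mean at most $2$, and hence entropy at most $2$. Thus $nH(h_x)\le\mathcal W+2n$, and (26) applies.

For the ratios, $k\in B(x,r)$ implies $B(k,3r)\subseteq B(x,4r)$, so

$$\frac{V_x(r)}{V_x(4r)}\le\sum_{k\in B(x,r)}\frac{\theta_k}{\theta(B(k,3r))}.$$

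By Property 2, a pair $(k,r)$ arises from at most $3r$ nodes $x$. It arises only if $4\le r\le D$ and $\mathrm{dist}(k,A)\le2r$. In that case $B(k,3r)$ contains both $B(k,r)$ and $B(k',r)$, where $k'$ is a member of $A$ nearest to $k$. For any agent $\ell$ with data, the sum of $r/\theta(B(\ell,r))$ over the powers of $4$ in $[4,D]$ is at most $2z_\ell$. Since $z_{k'}\le t$, the ratios total at most $6\sum_k\theta_k\min\{z_k,t\}$. This proves (24). ∎

### 2. The Error

Consider the sum of the latest class totals for time $\tau P$. It differs from $y_{\tau P}$ because the samples are old and because they are rounded. By (23), the first error has second moment at most

$$2\beta\mu^2MP\sum_j2^j\theta(A_j)\le2M\delta_0^2.$$

The links of class $j$ have total length at most $3n+2|A_j|\le27\Gamma+8\cdot4^j\Gamma\,\theta(A_j)$. By (14), the rounding error has second moment at most

$$C\beta\mu^2MP\sum_j\big(2^{-j}+2^j\theta(A_j)\big)\le CM\delta_0^2.$$

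Hence $\mathbb E\|\delta_0\kappa_\tau-y_{\tau P}\|^2\le CM\delta_0^2$. Since $\beta\mu^2P\le\delta_0^2$, relation (23) now gives $\mathbb E\|\kappa_\tau-\kappa_{\tau-1}\|^2\le CM$, and therefore $\mathbb E\|\kappa_\tau-\kappa_{\tau-2^a}\|^2\le C4^aM$.

By (8), an agent misses a given difference of span $2^a$ with probability at most $e^{-2(a+1)}$, independently of its value. The root-mean-square effect of the missing differences is at most

$$C\delta_0\sqrt M\sum_{a\ge0}2^ae^{-(a+1)}\le C\delta_0\sqrt M.$$

For large $P$, all transmissions for time $\tau P$ finish within the next epoch, even at one hop per iteration. By (23), this delay adds at most $CM\delta_0^2$. Thus $\mathbb E\|w_{k,i}-y_i\|^2\le CM\delta_0^2$ for all $k$ and $i$. By (7), the loss of every agent is at most $CM\delta_0^2+O(\mu^2)$.

### 3. The Rate

By Lemma 5, the compression step uses on average at most

$$CM\sum_{j\ge0}2^{-j}\Big[(j+1)\Gamma+\sum_k\theta_k\min\{\bar z_k,4^{j+1}\Gamma\}\Big]\le CM\big(\Gamma+\sqrt\Gamma\,\mathcal S\big)$$

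bits per epoch. In the combination step, relaying over the backbone takes $CM(n+1)$ bits per epoch. Each selected agent causes at most three transmissions, which take $CM\gamma\sum_a2^{-a}(a+1)^2$ bits per epoch in all. The total is at most $C_0M\sqrt\Gamma\,\mathcal S$ bits per epoch, with $C_0$ universal.

The schedule is a function of $\Omega$ and the codes are prefix-free, so the entropy in (3) is at most the expected length. The choice $P=\lceil C_0M\sqrt\Gamma\,\mathcal S/X\rceil$ therefore respects the budget. For small $\varepsilon$, $P$ is large and $\mu P$ is small, as required above, and the loss is at most

$$C\beta\mu^2M\,\frac{P\,\mathcal S}{\sqrt\Gamma}\le C\beta\,\frac{\mu^2M^2\mathcal S^2}X\le C\beta\,\frac{\mu^2M^2}X(\mathcal C+\mathcal W).\qquad\blacksquare$$

## Appendix D: Bounds on the Correction Term

There are at most $\log_2D$ levels, so $\mathcal W\le n\ln(1+\log_2D)$. Since $n\le9\gamma\le9\mathcal C$, statement 1 of Theorem 1 follows.

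For statement 2, Gibbs' inequality with the weights $1/(2h^2)$ gives, for any graph,

$$\mathcal W\le\sum_{h\ge1}n_h\ln(2h^2)\le n+2\sum_{a\ge1}\frac1a\sum_{h>a}n_h.\tag{27}$$

Fix $a\ge1$ and let $U=\{x:p_x\ge2^a\}$, so that $\sum_{h>a}n_h\le2|U|$. Suppose that $U$ is nonempty. Put $R=2^{a-1}-1$ and

$$\Lambda=\sum_{r=0}^R\frac1{2r+1}\ge\frac a3,\qquad q_x=\sum_{r=0}^R\frac{\theta(B(x,r))}{(2r+1)^2}.$$

Property 2 gives $\sum_{x\in U}q_x\le\Lambda$, and the Cauchy–Schwarz inequality gives $z_xq_x\ge\Lambda^2$. When $\theta_k=1/N$, convexity of $q^{-1/2}$ then yields

$$N\sqrt{\mathcal C}\ge\sum_{x\in U}\sqrt{z_x}\ge\Lambda^{1/2}|U|^{3/2}.$$

Since $z_k\ge N$ for all $k$, we also have $N\le\mathcal C$. Hence $|U|\le\mathcal C\,(3/a)^{1/3}$. Substituting into (27) gives $\mathcal W\le9\mathcal C+C\mathcal C\sum_aa^{-4/3}\le C\mathcal C$. ∎

## References

[1] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

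[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *Proc. NIPS*, 2017.

[3] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," in *Proc. ICML*, 2019.

[4] M. Carpentiero, V. Matta, and A. H. Sayed, "Distributed adaptive learning under communication constraints," *IEEE Open J. Signal Process.*, 2024.

[5] M. Carpentiero, V. Matta, and A. H. Sayed, "Compressed regression over adaptive networks," arXiv:2304.03638, 2023.

[6] R. Nassif, S. Vlaski, M. Carpentiero, V. Matta, and A. H. Sayed, "Differential error feedback for communication-efficient decentralized learning," arXiv:2406.18418, 2024.

[7] D. Gan, S. Chen, and Y. Wang, "Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters," arXiv:2610.39229, 2026.

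[8] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[9] M. Kim, "Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation," arXiv:2606.00703, 2026.

[10] V. Kostina and B. Hassibi, "The CEO problem with inter-block memory," arXiv:1910.02534, 2019.

[11] H.-I. Su and A. El Gamal, "Distributed lossy averaging," arXiv:0901.4134, 2009.

[12] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," arXiv:1509.00514, 2015.

[13] Y. Yang, P. Grover, and S. Kar, "Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling," arXiv:1601.06224, 2016.

[14] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. FOCS*, 2020.

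[15] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," arXiv:2403.20283, 2024.

[16] F. Nazarov, S. Treil, and A. Volberg, "Weak type estimates and Cotlar inequalities for Calderón–Zygmund operators on nonhomogeneous spaces," *Int. Math. Res. Not.*, 1998.

[17] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.*, vol. 102, 1990.

[18] R. Jayaram and D. P. Woodruff, "Towards optimal moment estimation in streaming and distributed models," in *Proc. APPROX/RANDOM*, 2019.

[19] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Perform. Eval.*, vol. 5, 1985.

[20] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[21] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.
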